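# Transduction and Rejection Against an Unknown Threat Model: Optimal Margin and Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Palumbo et al. (2024) bound the robust error of a transductive learner with a reject option by $O(d\log n/n)$, where $d$ is the VC dimension. Their theorem needs a known perturbation set and a margin of two thirds of the attack budget, and their learner may return nothing.

We give a learner that always answers, needs a margin of only half the budget, and is not told the perturbation set. The adversary may use any of $w$ norms, or more general nested families, with any budget up to twice the margin in that norm. Up to the usual confidence term, the error is of order
$$\min\left\{1,\ \frac{wd}{n},\ \sqrt{\frac{d+\ln(1+w^2/n)}{n}}\right\}.$$
Both this rate and the margin condition are optimal. With rejection alone the optimal rate is $\min\{1,wd/n\}$, and with transduction alone the error can be constant. We also show that clean training data are necessary for these guarantees.

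## 1 Introduction

A defense against adversarial examples can be given two extra powers. Under *transduction* it sees the whole test batch before answering. Under *rejection* it may decline an input, and is charged for doing so only if that input was unperturbed.

Palumbo et al. (2024) combine the two. Write $\mathrm{OPT}_{\mathcal U^\rho}$ for the best robust risk in the hypothesis class at $\rho$ times the attack budget. Their main theorem assumes $\mathrm{OPT}_{\mathcal U^{2/3}}=0$. It constructs a set $\Delta$ of selective classifiers, each with error at most $(d\log(2n)+\log(1/\delta))/n$. The set may be empty, and their general condition for nonemptiness is the much stronger $\mathrm{OPT}_{\mathcal U^2}=0$.

More is now known. Montasser (2026) and Hanneke and Shaeiri (2026) proved that VC classes are robustly learnable at rate $d/n$. Running either learner at half the budget and applying the reduction of Tramèr (2022) gives error $O((d+\log(1/\delta))/n)$ whenever $\mathrm{OPT}_{\mathcal U^{1/2}}=0$. We take this consequence as the state of the art. It does not use transduction, but it must be given the norm and the budget.

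In this paper the defender has only a list of $w$ candidate geometries. The adversary chooses the geometry and the budget after seeing the data. We prove three results.

1. **A stronger guarantee.** One learner handles all geometries and all budgets simultaneously, at margin one half. For a bounded number of norms its error is still $O(d/n)$. For many norms the error grows only with $\sqrt{\log w}$.
2. **Optimality and separation.** The rate is tight in $n$, $d$ and $w$, even at margin two thirds. Rejection alone needs order $wd/\varepsilon$ examples for error $\varepsilon$, whereas $O((d+\log w)/\varepsilon^2)$ suffice with transduction.
3. **The role of clean training data.** Palumbo et al. also state a version with perturbed training inputs. For that version we show that their nonemptiness condition cannot be replaced by any smaller margin, whatever the learner.

**Table 1.** Realizable bounds with clean training data. Confidence terms are omitted, and $\Phi$ is the rate in the abstract.

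| Setting | Condition | Attack set $\mathcal U$ | Error |
|---|---|---|---|
| Transduction (Montasser et al., 2021b) | $\mathrm{OPT}_{\mathcal U^2}=0$ | known | $O(d\log n/n)$ |
| Both (Goldwasser et al., 2020) | $\mathrm{OPT}_{\mathcal U}=0$ | arbitrary | $O(\sqrt{d\log n/n})$ |
| Both (Palumbo et al., 2024) | $\mathrm{OPT}_{\mathcal U^{2/3}}=0$ and $\Delta\ne\emptyset$ | known | $O(d\log n/n)$ |
| Rejection (2026 learners with Tramèr's reduction) | $\mathrm{OPT}_{\mathcal U^{1/2}}=0$ | known | $O(d/n)$ |
| Rejection (this paper) | $\mathrm{OPT}_{\mathcal U^{1/2}}=0$ | $w$ geometries, unknown budget | $\Theta(\min\{1,wd/n\})$ |
| **Both (this paper)** | $\mathrm{OPT}_{\mathcal U^{1/2}}=0$ | $w$ geometries, unknown budget | $\Theta(\Phi)$ |

Section 2 covers earlier work and Section 3 fixes notation. Section 4 states the theorems, and Section 5 describes the learner and the matching attacks. Full proofs are in Appendix A.

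## 2 Related Work

Montasser et al. (2019) showed that VC classes are robustly learnable, with a sample bound exponential in $d$. Montasser (2026) and Hanneke and Shaeiri (2026) obtained the optimal linear bound by bagging robust empirical risk minimizers. We use the *binomial bagging* rule of Hanneke and Shaeiri and their leave-one-out lemma. As in both papers, high probability comes from the prefix averaging of Aden-Ali et al. (2023). Rejecting inputs near a decision boundary in order to double the tolerated budget is due to Tramèr (2022).

Montasser et al. (2021a) study unknown perturbation sets accessed through an attack oracle. Lechner et al. (2023) introduced learning against a known class of perturbation sets, including ordered classes and inductive learners that abstain. Our scales are modelled on their ordered classes.

Montasser et al. (2021b) analyze transduction without rejection. Goldwasser et al. (2020) introduced transduction with rejection. Our last step adapts their greedy Rejectron algorithm, and our lower bound is in the spirit of their $\Omega(\sqrt{d/n})$ bound. Their guarantee applies here only if the target hypothesis labels every attacked input correctly. At margin one half, attacks can cross the target's decision boundary.

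Larsen et al. (2026) show that data-dependent changes to a training sample can harm optimal learners in ordinary classification. Theorem 4.4 gives an obstruction of this kind that applies to all robust learners.

## 3 Preliminaries

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$. We make the customary measurability assumptions.

A *perturbation set* $\mathcal V$ assigns to each $x$ a set $\mathcal V(x)\ni x$. A classifier is *$\mathcal V$-correct* at $(x,y)$ if it equals $y$ throughout $\mathcal V(x)$. Put
$$\mathrm{OPT}_{\mathcal V}=\inf_{h\in\mathcal H}\Pr_{\mathcal D}[h\text{ is not }\mathcal V\text{-correct}],\qquad
\mathcal V^{-1}\mathcal V(x)=\{z:\mathcal V(z)\cap\mathcal V(x)\ne\emptyset\}.$$
If $\mathcal V$ is the closed ball of radius $\rho$ in a norm, then $\mathcal V^{-1}\mathcal V$ is the ball of radius $2\rho$. In this case we say that $\mathcal D$ has *margin* $\rho$ when $\mathrm{OPT}_{\mathcal V}=0$.

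**Transduction+Rejection.** The training sample $S\sim\mathcal D^n$ and the test sample $((\tilde x_i,\tilde y_i))_{i\le n}\sim\mathcal D^n$ are independent. The learner sees $S$ and attacked inputs $\tilde z_1,\dots,\tilde z_n$. It outputs $\hat h:\mathcal X\to\{\pm1,\perp\}$. We use the error of Palumbo et al.:
$$\mathrm{err}^{\rm rej}=\frac1n\left|\left\{i:\ \hat h(\tilde z_i)=-\tilde y_i,\ \text{ or }\ \hat h(\tilde z_i)=\perp\text{ and }\tilde z_i=\tilde x_i\right\}\right|.$$

**Rejection alone and transduction alone.** In the first setting $\hat h$ may not depend on the test inputs. In the second it may not output $\perp$. Our lower bounds allow randomization, and allow transductive learners to answer each test index separately.

**Unknown threat models.** A *scale* is a family $(\mathcal V_r)_{r\ge0}$ with $\mathcal V_0(x)=\{x\}$ and $\mathcal V_r(x)\subseteq\mathcal V_{r'}(x)$ for $r\le r'$. The balls of a norm form a scale. Any single $\mathcal V$ gives a scale by setting $\mathcal V_r=\mathcal V$ for $r>0$.

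The learner knows $w$ scales $(\mathcal V_{j,r})_{r\ge0}$, $j\in[w]$. An attack is *admissible* if some pair $(j,r)$ satisfies
$$\mathrm{OPT}_{\mathcal V_{j,r}}=0\qquad\text{and}\qquad \tilde z_i\in\mathcal V_{j,r}^{-1}\mathcal V_{j,r}(\tilde x_i)\quad\text{for all }i.$$
The pair is hidden and may depend on both samples. Different pairs may need different hypotheses, so one cannot simply train against the union of their perturbation sets.

## 4 Theoretical Analysis

Throughout, write
$$\lambda=\ln(1+w^2/n),\qquad \Phi=\min\left\{1,\ \frac{wd}{n},\ \sqrt{\frac{d+\lambda}{n}}\right\}.$$

**Theorem 4.1.** *There is a universal constant $C$ such that, for every $n$, every $\mathcal H$ and every $w$ scales, some deterministic transductive learner has the following property. It always outputs a selective classifier. For every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the two samples, every admissible attack satisfies*
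$$\mathrm{err}^{\rm rej}\le C\left(\Phi+\frac{\ln(1/\delta)}n\right).\tag{1}$$
*On the same event, for every $q$, every admissible attack that moves at most $q$ inputs satisfies*
$$\mathrm{err}^{\rm rej}\le C\,\frac{d+\ln w+\sqrt{q(d+\ln w)}+\ln(1/\delta)}n.\tag{2}$$
*With rejection alone, the bound $C(wd+\ln(1/\delta))/n$ is achievable in place of (1).*

The learner is not given $\delta$, $q$, the margin or the budget.

To recover the setting of Palumbo et al., let $\mathcal U=\Lambda^3$ with $\Lambda$ symmetric, and take the single scale given by $\mathcal V=\Lambda^2=\mathcal U^{2/3}$. Then $\mathcal U(x)\subseteq\mathcal V^{-1}\mathcal V(x)$, so their assumption makes every $\mathcal U$-attack admissible. Up to the constant $C$, (1) gives their bound without the factor $\log(2n)$ and without the proviso $\Delta\ne\emptyset$.

Two examples go beyond a known perturbation set.

- For the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, one classifier has error $O((d+\ln(1/\delta))/n)$ in each norm at every budget up to twice the margin in that norm.
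- Suppose the adversary controls an unknown subset of $k$ features, with an unknown budget. Then $w=2^k$ and $\Phi=O(\sqrt{(d+k)/n})$.

The confidence term is the usual one, needed even without an adversary. The other term is also necessary.

**Theorem 4.2.** *There is a universal $c>0$ such that the following holds for all $n\ge2$ and $d,w\ge1$. In each setting below, there are a class of VC dimension at most $d$ on some $\mathbb R^k$ and $w$ scales of weighted $\ell_\infty$ balls for which every learner has the stated expected error, on some distribution under some admissible attack:*

1. *at least $c\,\Phi$, with transduction and rejection;*
2. *at least $c\min\{1,wd/n\}$, with rejection alone.*

*The attack has budget $1$, and the distribution has margin $2/3$ in the norm of the attack.*

For example, take $w=n$ and $d=1$. Rejection alone has constant worst-case error, while the combination has error $O(n^{-1/2})$.

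The margin condition and the reject option are needed even when the threat model is known.

**Proposition 4.3.** *Let $\mathcal X=\mathbb R$ and $\mathcal H=\{\mathrm{sign}\}$, with attack budget $1$. For each $\rho<1/2$, some distribution with margin $\rho$ forces expected error at least $1/2$ on every learner. With transduction alone, the same holds for each $\rho<1$.*

Finally, consider an adversary who also moves the training inputs, keeping their labels.

**Theorem 4.4.** *Work in Euclidean space with test budget $1$ and margin $\rho$. Let the adversary move each training input by at most $\alpha>0$ after seeing the training sample.*

1. *If $\rho<1$, there is $d=d(\alpha,\rho)$ such that, for every $n\ge2$, some class of VC dimension at most $d$ on some $\mathbb R^k$ forces worst-case expected error at least $1/8$.*
2. *If $\rho<2$, the same holds with error at least $1/(16\sqrt n)$.*
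3. *If $\rho\ge\max\{1,2\alpha\}$, every class of VC dimension at most $d$ admits error $O\big(\sqrt{(d\ln(2n)+\ln(1/\delta))/n}\big)$ with probability at least $1-\delta$.*

For $\rho\ge2$ and $\alpha\le1$, Montasser et al. (2021b, Theorem 1) obtain error at most $(d\log_2(2n)+\log_2(1/\delta))/n$. Thus, for $0<\alpha\le1/2$, the worst-case rate over VC classes has three regimes, up to logarithms. It is constant for $\rho<1$, of order $n^{-1/2}$ for $1\le\rho<2$, and of order $n^{-1}$ for $\rho\ge2$.

**Proof sketch of Theorem 4.1.** For each scale we build a selective classifier at the largest radius that the training data permit. The classifier for the adversary's scale rarely accepts an input with the wrong label, but we do not know which scale that is.

The main estimate is that *any* $s$ of these classifiers together fail on only
$$O\big(s(d+\ln(ew/s))+\ln(1/\delta)\big)$$
clean test examples. This holds although their radii depend on the data and range over a continuum. We prove it by conditioning twice. The first conditioning fixes the radii, and the second fixes the underlying classifiers.

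Obeying every classifier's rejections costs order $wd$ clean examples. Instead, we obey a classifier only if it objects to many test inputs that are still accepted. Few classifiers can meet this condition. If the adversary's scale does not meet it, few wrong labels remain.

## 5 Defense by Transduction and Rejection

Assume $n\ge4$ and that some $h\in\mathcal H$ is consistent with $S$. Otherwise output the constant $+1$. All majority ties go to $+1$.

Let $\overline{\mathcal H}$ be the closure of $\mathcal H$ in the product space $\{\pm1\}^{\mathcal X}$. It is compact. It has the same finite traces as $\mathcal H$, and hence the same VC dimension.

**Step (1): bag maximally robust hypotheses.** Let $A$ be a finite multiset of examples consistent with $\mathcal H$. Call $r$ *feasible for $A$ in scale $j$* if some $h\in\mathcal H$ is $\mathcal V_{j,r}$-correct on all of $A$. Define
$$\mathcal V_j^A(x)=\bigcup_{r\text{ feasible}}\mathcal V_{j,r}(x).$$
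Fix $h_j^A\in\overline{\mathcal H}$, depending only on $j$ and $A$, that is $\mathcal V_j^A$-correct on $A$. It exists by compactness, since the feasible radii give nested nonempty closed sets of hypotheses.

Let $m=\lfloor n/4\rfloor$. Let $\beta_{j,t}$ be the majority of the $h_j^A$ over all $2^t$ subsamples $A$ of the first $t$ training examples. Let $f_j$ be the majority of $\beta_{j,m},\dots,\beta_{j,2m-1}$.

**Step (2): add rejection.** Put $\hat{\mathcal V}_j=\mathcal V_j^S$, using the whole training sample, and define
$$g_j(z)=\begin{cases}f_j(z)&\text{if $f_j$ is constant on }\hat{\mathcal V}_j(z),\\ \perp&\text{otherwise.}\end{cases}$$

**Step (3): select scales using the test batch.** Define
$$\psi(s)=s\left(d+\ln\frac{ew}{s}\right),\qquad O_j=\{i:g_j(\tilde z_i)\ne f_1(\tilde z_i)\},\qquad O_I=\bigcup_{j\in I}O_j.$$
Start with $I=\emptyset$. While $|I|<w$, find $j$ maximizing $|O_j\setminus O_I|$. Add it to $I$ if this number exceeds $\psi(|I|+1)$, and stop otherwise. Output
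$$\hat h(z)=\begin{cases}f_1(z)&\text{if }g_j(z)=f_1(z)\text{ for every }j\in I,\\ \perp&\text{otherwise.}\end{cases}$$
The rejection-only learner takes $I=[w]$.

**Computational cost.** Given the sets $O_j$, Step (3) takes time polynomial in $n$ and $w$. Steps (1) and (2) are not computationally efficient.

### 5.1 Adaptive Attacks

The attack for Theorem 4.2 creates many decoys that resemble rare clean examples. A learner that rejects the decoys also rejects the clean examples among them. A learner that accepts them is fooled under another norm, in which some of the decoys come from the opposite class.

For Theorem 4.4, each possible training set has its own block of coordinates, which holds information needed to label the unseen examples. A small perturbation of the training inputs erases that block.

## 6 Conclusion

For a known perturbation set, recent results let rejection alone surpass the guarantee of Palumbo et al. We have shown that the optimal margin condition survives when the norm and budget are unknown, and we have determined the minimax rate. In this setting transduction and rejection together are provably stronger than either alone. A sharp agnostic counterpart of Theorem 4.1 is left open.

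## Appendix A Proof Details

### A.1 Transduction+Rejection: Upper Bound

We use the standard Rademacher bound for VC classes (see Vershynin, 2018, Section 8.3). For a $\{\pm1\}$-valued class of VC dimension at most $d$, any points $u_1,\dots,u_N$ and independent uniform signs $\sigma_i$,
$$\mathbb E\sup_h\sum_{i\le N}\sigma_ih(u_i)\le c_0\sqrt{dN},$$
where $c_0$ is universal. Put $\kappa=4c_0^2$.

The first lemma is due to Hanneke and Shaeiri (2026). We include the Rademacher argument that they indicate.

**Lemma A.1.** *Let $(x_i,y_i)_{i\in T}$ be finitely many examples. For each $A\subseteq T$, let $h_A\in\overline{\mathcal H}$ be $\mathcal V$-correct on the examples in $A$. Then at most $\kappa d$ indices $i$ are such that the majority of $(h_A)_{A\subseteq T\setminus\{i\}}$ is not $\mathcal V$-correct at $(x_i,y_i)$.*

*Proof.* Suppose there are $N$ such indices. For each, choose $u_i\in\mathcal V(x_i)$ where the majority is wrong. Draw $A\subseteq T$ uniformly, and set $\sigma_i=1$ if $i\in A$ and $\sigma_i=-1$ otherwise. Then
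$$\mathbb E[\sigma_iy_ih_A(u_i)]=\tfrac12-\tfrac12\,\mathbb E[y_ih_A(u_i)\mid i\notin A]\ge\tfrac12.$$
Summing gives $N/2\le c_0\sqrt{dN}$. ∎

Theorem 4.1 is trivial if $n<4$ or if no pair has $\mathrm{OPT}_{\mathcal V_{j,r}}=0$, so exclude these cases.

If $\mathrm{OPT}_{\mathcal V_{j,r}}=0$, then $r$ is almost surely feasible for $S$. Indeed, the probability that it is infeasible is at most $n$ times the robust risk of any $h\in\mathcal H$. For each $j$, these radii form an interval, which has a countable cofinal subset. Hence, almost surely,
$$\mathcal V_{j,r}(x)\subseteq\hat{\mathcal V}_j(x)\quad\text{for all $x$ and all $(j,r)$ with }\mathrm{OPT}_{\mathcal V_{j,r}}=0.\tag{3}$$

Call an example *$j$-bad* if $f_j$ is not $\hat{\mathcal V}_j$-correct at it. For $J\subseteq[w]$, call it *$J$-bad* if it is $j$-bad for some $j\in J$. Let $B_J$ be the set of test indices whose clean example is $J$-bad.

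**Lemma A.2.** *There is a universal $C_1\ge1$ such that, with probability at least $1-\delta$, every nonempty $J\subseteq[w]$ satisfies*
$$|B_J|\le C_1\big(\psi(|J|)+\ln(1/\delta)\big).$$

*Proof.* Fix $J$ of size $s$ and fix $\tau>0$. Call the last $n-2m$ training examples *held out*.

*First conditioning: few held-out examples are bad.* Condition on the multiset $S$, and regard it as $n$ distinct items in uniformly random order. This fixes every $\hat{\mathcal V}_j$. A radius feasible for $S$ is feasible for each subsample $A$. Therefore $h_j^A$ is $\hat{\mathcal V}_j$-correct on $A$, and Lemma A.1 applies with $\mathcal V=\hat{\mathcal V}_j$.

Say that an item *fails at time $t$* if, for some $j\in J$, $\beta_{j,t}$ is not $\hat{\mathcal V}_j$-correct at it. Let $L_t$ indicate that item $t+1$ fails at time $t$. All sums over $t$ run from $m$ to $2m-1$.

Reveal the order backwards. The items in positions after $t+1$ determine $L_{t+1},L_{t+2},\dots$. Given them, item $t+1$ is uniform among the remaining $t+1$ items. By Lemma A.1, the conditional mean of $L_t$ is at most $\kappa sd/m$. Thus
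$$\mathbb E\,e^{\sum_tL_t}\le e^{(e-1)\kappa sd},$$
and $\sum_tL_t\le2\kappa sd+\tau$ except with probability $e^{-\tau}$.

Now reveal the order forwards, and let $p_t$ be the mean of $L_t$ given the first $t$ items. The conditional mean of $e^{-L_t}$ is $1-(1-1/e)p_t\le e^{-p_t/2}$. Thus
$$\mathbb E\,e^{\sum_t(p_t/2-L_t)}\le1,$$
and $\sum_tp_t\le2\sum_tL_t+2\tau$ except with probability $e^{-\tau}$.

The number $p_t$ is the fraction of the last $n-t$ items that fail at time $t$. Each $J$-bad item fails at $m/2$ or more times, because $f_j$ is a majority vote. Since $n\le7m$, the number $N$ of $J$-bad held-out examples satisfies
$$N\le\frac{2n}{m}\sum_tp_t\le56(\kappa sd+\tau)\tag{4}$$
except with probability $2e^{-\tau}$.

*Second conditioning: transfer to the test sample.* Start afresh, and condition on the first $2m$ training examples. This fixes every $f_j$. Condition also on the multiset $Q$ of held-out and clean test examples, again regarded as distinct items. The held-out items form a uniformly random subset of $Q$ of size $n-2m\ge|Q|/3$.

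For each $j$, the subsets of $Q$ on which $f_j$ is not $\mathcal V_{j,r}$-correct are nested in $r$. They are therefore initial segments of a fixed ordering of $Q$. Whatever $\hat{\mathcal V}_j$ turns out to be, the $j$-bad items form one of these segments. So the $J$-bad items form a member of a fixed family $\mathcal B$: the unions of one initial segment from each of $s$ orderings.

Add the $s$ segments one at a time. The union is determined by the number of new items that each contributes, because these are the first items in its ordering that are not already present. Consequently
$$\sum_{B\in\mathcal B}e^{-|B|/10}\le(1-e^{-1/10})^{-s}\le e^{3s}.$$

Let $N_B$ count the held-out items in a fixed set $B$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence
$$\mathbb E\,e^{-N_B}\le\big(1-\tfrac13(1-1/e)\big)^{|B|}\le e^{-|B|/5}.$$
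It follows that $\mathbb E\sum_{B\in\mathcal B}e^{|B|/10-N_B}\le e^{3s}$. Except with probability $e^{-\tau}$, we therefore have
$$|B|\le10(N_B+3s+\tau)\quad\text{for all }B\in\mathcal B.\tag{5}$$

The probability bounds for (4) and (5) also hold unconditionally. Together they give $|B_J|=O(sd+\tau)$ except with probability $3e^{-\tau}$. Take
$$\tau=s\ln(ew/s)+s+\ln(3/\delta).$$
There are at most $(ew/s)^s$ sets $J$ of size $s$, so the total failure probability is at most $\delta\sum_{s\ge1}e^{-s}\le\delta$. ∎

**Proof of Theorem 4.1.** Work on the event that (3) and Lemma A.2 hold. This event does not depend on the attack. Fix an attack that is admissible through $(j^*,r)$ and moves at most $q\le n$ inputs.

Let $I$ be the final set in Step (3). Write $s=|I|$, $s'=\min\{s+1,w\}$ and $\ell=\ln(1/\delta)$. On $[1,w]$, the function $\psi$ is increasing and $\psi(x)/x$ is decreasing.

*Rejected clean inputs.* If $i\notin B_{\{j\}}$, then $g_j(\tilde x_i)=f_j(\tilde x_i)=\tilde y_i$. So every unperturbed index in $O_I$ lies in $B_{I\cup\{1\}}$. There are at most $C_1(\psi(s')+\ell)$ of them.

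*Wrong labels.* Suppose $\hat h(\tilde z_i)=-\tilde y_i$ and $i\notin B_{\{j^*\}}$. By admissibility and (3), the set $\hat{\mathcal V}_{j^*}(\tilde z_i)$ meets $\hat{\mathcal V}_{j^*}(\tilde x_i)$, on which $f_{j^*}=\tilde y_i$. Thus $g_{j^*}(\tilde z_i)\in\{\tilde y_i,\perp\}$, and so $i\in O_{j^*}\setminus O_I$. This set has at most $\psi(s')$ elements by the stopping rule, and it is empty if $s=w$.

Adding the contributions, including $B_{\{j^*\}}$, gives
$$n\cdot\mathrm{err}^{\rm rej}\le(2C_1+1)(\psi(s')+\ell).\tag{6}$$
Since $\psi(s')\le\psi(w)\le2wd$, the error is $O((wd+\ell)/n)$. The argument also applies to the fixed choice $I=[w]$, which proves the claim for rejection alone.

*The number of selected scales.* If $s\le4C_1$, then $\psi(s')\le s'\psi(1)=O(\psi(1))$.

Suppose $s>4C_1$. Then $\psi(s')\le2\psi(s)$. The greedy gains are nonincreasing and the last exceeds $\psi(s)$, so
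$$s\psi(s)\le|O_I|\le q+C_1(2\psi(s)+\ell).$$
Hence $s\psi(s)\le2q+2C_1\ell$. It follows that either $\psi(s)\le\ell$ or $s\psi(s)\le4q$. In the latter case, put $v=\psi(s)/s\le\psi(1)$ to get
$$\psi(s)\le2\sqrt{qv}.\tag{7}$$
As $\psi(1)=d+1+\ln w$, these cases and (6) prove (2).

It remains to prove the square-root bound in (1). We may assume $d+\lambda\le n$, since the error is at most $1$. Then
$$\psi(1)\le d+1+\tfrac12\lambda+\tfrac12\ln n=O\big(\sqrt{n(d+\lambda)}\big).$$
Only the case of (7) is left, and we may assume $\psi(s)>\sqrt n$. Then $s>\sqrt n/v$, so
$$v=d+1+\ln(w/s)\le d+1+\tfrac12\lambda+\ln v.$$
Using $\ln v\le v/2$ gives $v\le2d+2+\lambda$. Now (7) with $q\le n$, together with (6), proves (1). ∎

### A.2 Transduction+Rejection: Lower Bound

We prove Theorem 4.2(1). We may assume $d\le n$, since both claimed bounds are already constant at $d=n$.

**The space and the class.** Take positive integers $t,K$ with $tK\le n$. Let $M=[t]\times[K]$ be a set of *marks*, and write $M_j=\{j\}\times[K]$. A point is $u=(\iota,\xi,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^M$. For $W\subseteq M$, define
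$$\|u\|_W=\max\Big\{|\iota|,\ |\xi|,\ \max_{\mu\notin W}|\zeta_\mu|,\ \max_{\mu\in W}|\zeta_\mu|/3\Big\}.$$
For each *slot* $i\in[n]$ and mark $\mu$, define
$$a_i=(3i,1,2\cdot\mathbf 1),\quad b_i=(3i,-1,\mathbf 0),\quad o_i=(3i,0,\mathbf 1),\quad p_{i,\mu}=(3i,0,\mathbf 1+2e_\mu).$$
The moves $a_i\to o_i$, $b_i\to o_i$ and $a_i\to p_{i,\mu}$ have length $1$ in every one of these norms. The move $b_i\to p_{i,\mu}$ has length $1$ when $\mu\in W$.

The class consists of the classifiers $h_Z$, for $Z\subseteq[n]$ with $|Z|\le d$, where
$$h_Z(u)=-1\iff \xi<0,\quad\max_\mu\zeta_\mu\le2,\quad\text{and }|\iota-3i|>1\text{ for all }i\in Z.$$
Each point on which the class is nonconstant lies in one slab $|\iota-3i|\le1$, and is positive exactly when $i\in Z$. The points of a shattered set therefore lie in distinct slabs. Labelling them all positive shows that there are at most $d$ of them.

**A random distribution.** Put $\theta=tK/(4n)\le1/4$. Independently, give each slot a uniform mark $\mu_i$ and a type:

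| Type | Probability | Example in slot $i$ |
|---|---|---|
| A | $(1-\theta)/2$ | $(a_i,+1)$ |
| B | $(1-\theta)/2$ | $(b_i,-1)$ |
| P | $\theta$ | $(p_{i,\mu_i},+1)$ |

Let $\mathcal D$ be uniform on these $n$ examples.

If at most $d$ slots of type P have their mark in $W$, then $\mathcal D$ has margin $2/3$ in $\|\cdot\|_W$. To see this, let $Z$ consist of those slots, and consider $h_Z$ on balls of radius $2/3$.

- Around $a_i$ we have $\xi>0$.
- Around $b_i$, for $i$ of type B, we have $\xi<0$ and $\max_\mu\zeta_\mu\le2$, and the ball avoids the slabs of $Z$.
- Around $p_{i,\mu_i}$, for $i$ of type P, either $i\in Z$ and the ball lies in its slab, or $\zeta_{\mu_i}\ge7/3$.

**The norms.** For $j\in[t]$ we define a random set $W_j\subseteq M_j$ in one of two ways.

- *Version I.* Take $K=d$. Let $W_j=M_j$ if at most $d$ slots of type P have a mark in $M_j$. Otherwise let $W_j=\emptyset$.
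- *Version II.* Let $W_j$ consist of the marks in $M_j$ carried by no slot of type P.

In both versions, $\mathcal D$ always has margin $2/3$ in $\|\cdot\|_\emptyset$ and in every $\|\cdot\|_{W_j}$. Each mark is carried by $1/4$ of a slot of type P in expectation. By Markov's inequality, for each $\mu\in M_j$,
$$\Pr[\mu\notin W_j]\le1/4.\tag{8}$$
This remains true conditionally on one given slot having a given mark and type A or B.

The number of possible nonempty sets $W_j$ is at most $t$ in Version I and at most $t2^K$ in Version II. For each such set $W$, form a scale from the radius-$1/2$ balls of $\|\cdot\|_\emptyset$ and $\|\cdot\|_W$, which are nested. Every budget-$1$ attack in $\|\cdot\|_\emptyset$ or in a realized norm $\|\cdot\|_{W_j}$ is then admissible. We repeat scales if fewer than $w$ are used.

**Indistinguishable experiments.** Generate both samples by drawing slots uniformly. Call a slot *fresh* if it is absent from the training sample and occurs exactly once in the test sample. This is independent of types and marks, and has probability
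$$\phi=(1-1/n)^{2n-1}\ge1/16.$$

In experiment $0$, the adversary moves the test input of each fresh slot of type A to $p_{i,\mu_i}$. It moves that of each fresh slot of type B to $o_i$, and moves nothing else. This attack has budget $1$ in $\|\cdot\|_\emptyset$.

To obtain experiment $j\in[t]$, exchange types A and B on all fresh slots with marks in $W_j$. The exchange leaves freshness and $W_j$ unchanged, and is a measure-preserving involution. The new distribution and samples therefore have the same joint law as the old ones.

The training sample is unchanged, and the adversary presents exactly the inputs of experiment $0$. On exchanged slots this uses the moves $b_i\to p_{i,\mu_i}$ and $a_i\to o_i$, so it has budget $1$ in $\|\cdot\|_{W_j}$. With the same random coins, the learner gives the same answers in all the experiments.

Choose $i$ uniformly. Let $\pi$ be the probability that the learner answers $+1$ on slot $i$, given that the slot is fresh and has type A in experiment $0$. Changing its type to P does not alter the learner's input, but makes that test input unperturbed. The expected error in experiment $0$ is therefore at least
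$$\phi\,\theta(1-\pi).$$

An answer $+1$ on a fresh slot of type A is wrong in experiment $j$ whenever $\mu_i\in W_j$. By (8), the expected error averaged over experiments $1,\dots,t$ is at least
$$\frac{\phi}{t}\cdot\frac{1-\theta}{2}\left(\pi-\frac14\right).$$

Suppose $t^2K\le n$. Splitting at $\pi=1/2$ shows that some experiment has expected error at least $(3\phi/32)\,tK/n$. Averaging over its types and marks fixes one distribution, one norm and one attack with at least this error.

**Parameters.** If $\lambda\le4d$, use Version I with $t=\min\{w,\lfloor\sqrt{n/d}\rfloor\}$. Then
$$tK/n\ge\tfrac12\min\{wd/n,\sqrt{d/n}\}=\Omega(\Phi).$$

If $\lambda>4d$, use Version II with $K=\min\{n,\lfloor\lambda/4\rfloor\}$ and $t=\lfloor\sqrt{n/K}\rfloor$. The number of scales is at most
$$t2^K\le\sqrt n\,e^{\lambda/4}\le\sqrt{n(e^\lambda-1)}=w.$$
Moreover, $tK/n\ge\frac12\sqrt{K/n}=\Omega(\Phi)$. ∎

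### A.3 Rejection Only, Transduction Only, and the Margin

**Proof of Theorem 4.2(2).** Use Version I with $t=\min\{w,\lfloor n/d\rfloor\}$, so that $\theta\ge\frac18\min\{1,wd/n\}$. Let $g$ be the learned selective classifier. For a uniform slot $i$ and an independent uniform mark $\mu$, put
$$\pi=\Pr[g(p_{i,\mu})=+1\mid i\text{ is absent from training}].$$
A slot is absent with probability at least $1/4$. Given that it is absent, its type and mark are independent of $g$.

With no attack, slots of type P give expected error at least $\theta(1-\pi)/4$.

Alternatively, choose $j\in[t]$ uniformly. If $W_j\ne\emptyset$, move each test input $b_i$ to $p_{i,\mu}$, with $\mu$ uniform in $M_j$. This attack is admissible. By (8), its expected error is at least $\frac14\cdot\frac38(\pi-\frac14)$.

One of the two errors is $\Omega(\theta)$. Averaging again fixes the distribution and the attack. ∎

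**Proof of Proposition 4.3.** Let $y$ be uniform and let $x=y/2$. This distribution has every margin below $1/2$. Replace each test input by an independent uniform point of $\{\pm1/2\}$. Given the learner's input, a test point of sign $s$ is equally likely to be unperturbed with label $s$ or perturbed with label $-s$. Every answer is an error in at least one of these cases.

For the second claim, let $x=y$, which gives every margin below $1$. Move all test inputs to $0$. A learner that cannot reject must guess their labels. ∎

### A.4 Perturbed Training Data

We prove parts (1) and (2) of Theorem 4.4 together. Choose $0<\gamma\le\min\{\alpha,1/2\}$ and $\eta>0$, independently of $n$, as follows.

- In case (1), require $\rho+\eta\le1$, and put $t=1$.
- In case (2), require $\rho+\eta\le1+\sqrt{1-\gamma^2}$, and put $t=\lceil\sqrt n\rceil$.

Fix a positive integer $L\ge\max\{4\rho^2/\gamma^2,\rho^2/\eta^2\}$.

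**The distributions.** Let $G$ be a set of $2t$ *states*, consisting of $t$ rows and $t$ columns. Assign each slot $i\in[n]$ a row $\mathrm{row}(i)$ and a column $\mathrm{col}(i)$. In case (2), give distinct slots distinct pairs.

For each $J\subseteq[n]$, take a Euclidean block $E_J$ with orthonormal basis $e,(e_g)_{g\in G}$. Define $\varphi_{i,J}:G\to E_J$ by
$$\varphi_{i,J}(g)=\begin{cases}
\gamma e_g&i\in J,\\
0&i\notin J,\ g=\mathrm{row}(i),\\
-e&i\notin J,\ g=\mathrm{col}(i),\\
\sqrt{1-\gamma^2}\,e+\gamma e_g&\text{otherwise.}
\end{cases}$$
Distinct states have images at distance at least $\gamma$. Put $\sigma_{i,J}(g)=-1$ if $i\notin J$ and $g=\mathrm{col}(i)$, and $\sigma_{i,J}(g)=1$ otherwise.

A *world* $\omega$ assigns a state $\omega_J$ to every $J$. In $\mathbb R\oplus\bigoplus_JE_J$, let $\mathcal D_\omega$ be uniform on the examples
$$x_i(\omega)=\big(5i,(\varphi_{i,J}(\omega_J))_J\big),\qquad y_i(\omega)=\prod_J\sigma_{i,J}(\omega_J),\qquad i\in[n].$$

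**The attack.** Draw $\omega$ uniformly, and let $J$ be the set of slots in the training sample. The adversary sets block $E_J$ to zero in every input. Training inputs move by $\gamma$ and test inputs by at most $1$. The learner's input, including the training labels, is now independent of $\omega_J$.

Fix everything except $\omega_J$, and consider a test index whose slot $i$ is outside $J$. If $\omega_J=\mathrm{row}(i)$, the input is unperturbed. If $\omega_J=\mathrm{col}(i)$, it is perturbed and has the opposite label. Any answer is an error in at least one of these two states.

Since $\Pr[i\notin J]\ge1/4$, the expected error is at least $1/(8t)$. This gives both claimed bounds. It remains to realize all the $\mathcal D_\omega$ with margin $\rho$ in a class of bounded VC dimension.

**The class.** For each point $u$ within distance $\rho$ of some $x_i(v)$, fix one such pair $(i,v)$ as its *anchor*. Define
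$$F(u)=\{J:\|u_J-\varphi_{i,J}(v_J)\|\ge\eta\},$$
so that $|F(u)|\le L$. Call $J$ *active* for $(u,\omega)$ if $J\in F(u)$ or, in case (2) only, if $\{v_J,\omega_J\}=\{\mathrm{row}(i),\mathrm{col}(i)\}$.

If $u$ has anchor $(i,v)$ and the Hamming distance $d_H(\omega,v)$ is at most $L$, set
$$h_\omega(u)=y_i(v)\prod_{J\text{ active}}\sigma_{i,J}(v_J)\,\sigma_{i,J}(\omega_J).\tag{9}$$
Otherwise set $h_\omega(u)=+1$. The class consists of all the $h_\omega$.

**Margin.** Suppose $\|u-x_i(\omega)\|\le\rho$. As $2\rho<5$, the anchor of $u$ has the form $(i,v)$ with the same $i$. Also $\gamma^2d_H(\omega,v)\le4\rho^2$, so (9) applies. For an inactive $J$,
$$\|\varphi_{i,J}(v_J)-\varphi_{i,J}(\omega_J)\|<\rho+\eta.$$

Suppose the two signs at this $J$ differed. Then $i\notin J$ and exactly one of the two states is $\mathrm{col}(i)$. In case (1), the other is $\mathrm{row}(i)$, and the distance is $1$. In case (2), inactivity excludes $\mathrm{row}(i)$, so the distance is at least $1+\sqrt{1-\gamma^2}$. Both contradict the choice of $\eta$.

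Every factor omitted from (9) therefore equals $1$, and $h_\omega(u)=y_i(\omega)$.

**VC dimension.** Suppose $u_1,\dots,u_N$ are shattered. Some world $\omega^0$ labels them all $-1$. So each $u_l$ has an anchor $(i_l,v^l)$ with $d_H(\omega^0,v^l)\le L$. Any world that labels at least one of them $-1$ differs from $\omega^0$ in at most $2L$ blocks.

Let $\mathcal J$ consist of the blocks that belong to some $F(u_l)$ or at which some $v^l$ differs from $\omega^0$. Then $|\mathcal J|\le2NL$.

Changing one state $\omega^0_J$ to another state $g$ has an *effect*: for each $l$, it adds a number to the Hamming distance from $v^l$ and multiplies (9) by a sign. Effects in different blocks combine by addition and multiplication, so they determine the labelling. We count the possible effects.

- For $J\in\mathcal J$, the effect depends only on $J$ and on which of the states $v^l_J,\mathrm{row}(i_l),\mathrm{col}(i_l)$ equal $g$. This gives at most $2NL(3N+1)$ effects.
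- For $J\notin\mathcal J$, every distance increases by one. No sign changes in case (1). In case (2), the pair $\{\omega^0_J,g\}$ belongs to at most one slot $i$. Either no sign changes, or exactly those with $i_l=i$ change. This gives at most $N+1$ effects.

Hence
$$2^N\le1+\big(2NL(3N+1)+N+2\big)^{2L}.$$
So $N=O(L\log(2L))$, independently of $n$. This proves (1) and (2).

**Part (3).** We apply the Rejectron argument of Goldwasser et al. (2020) to a suitable version space. Let $\mathcal K\subseteq\mathcal H$ consist of the hypotheses that give the observed label throughout the $\alpha$-ball around each observed training input. Every member of $\mathcal K$ is consistent with the clean training sample.

Almost surely, some $h^*\in\mathcal H$ is correct on the $\rho$-balls around all $2n$ clean examples. Since $\rho\ge2\alpha$, it belongs to $\mathcal K$. Since $\rho\ge1$, it labels all attacked test inputs correctly.

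Put $k=d\log_2(2n+1)+\log_2(1/\delta)$. By Sauer's lemma, $\mathcal H$ has at most $(2n+1)^d$ labellings of the clean inputs. A labelling with more than $k$ errors has all of them in a random test half with probability at most $2^{-k}$. So, with probability at least $1-\delta$, every hypothesis consistent with the clean training sample makes at most $k$ clean test errors.

Choose $h_0\in\mathcal K$. While some $h\in\mathcal K$ disagrees with $h_0$ on more than $\sqrt{nk}$ unrejected test inputs, reject those inputs. Label the rest by $h_0$.

There are at most $\sqrt{n/k}$ rounds, and each rejects at most $2k$ unperturbed inputs. Applying the stopping rule to $h^*$ shows that at most $\sqrt{nk}$ accepted labels are wrong. The error is at most $3\sqrt{k/n}$. ∎

## Appendix B Limitations

The results concern binary labels and the realizable case. The learner is improper and computationally inefficient, and we make no empirical claims. Its constant is not optimized, so the explicit bound of Palumbo et al. can be numerically smaller when their set $\Delta$ is nonempty. The adversary uses one scale for the whole batch, so a mixture of geometries must be listed as a scale of its own. The lower bounds are worst-case over classes, and their ambient dimension grows with $n$.
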